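# A Polynomial-time Framework for Functional Multiple-index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Chatla (2026) proved that the global least squares minimizer over bottleneck networks is nearly minimax optimal in the functional multiple-index model. We determine when this accuracy can be computed. Our estimator alternates kernel fits with updates of an ellipsoid containing the indices, and then trains a linear bottleneck by projected gradient steps. It takes $n^3(\log n)^{O(1)}$ operations. It allows any link with $p\ge2$ bounded derivatives, noise with finite variance, and unknown non-Gaussian covariate laws with sub-Gaussian tails and a small Gaussian component. Let $s$ be the combined smoothness of the covariates and the $d$ index functions, and let $\kappa$ be the $d$-th eigenvalue of the expected gradient outer product. (i) If $\kappa\ge C(\log n)^{-(p-1)(2s+1)}$, the risk is at most a multiple of $\kappa^{-4}(n^{-2s/(2s+1)}+n^{-2p/(2p+d)})$. Every fixed model is therefore learned at the minimax rate, and its index space is recovered. (ii) The threshold is sharp up to its constant. At a small multiple of it, efficient statistical query algorithms attain no polynomial rate. Under a lattice-type hardness hypothesis, neither does any polynomial-time algorithm.

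## 1 Introduction

When a scalar response depends on random curves through a functional that is only assumed Hölder continuous, the best prediction error decays logarithmically in the sample size (Meister, 2016). Multiple-index models restore polynomial rates by passing a few linear projections of the curves through an unknown link (Chen et al., 2011). Liu and Chatla (2026) showed that a network with a narrow first layer attains the minimax rate of this model up to logarithms. Their guarantee concerns the exact minimizer of a nonconvex criterion with polynomially many parameters. Whether an efficient procedure can match it is left open.

Existing efficient methods rely on special structure. The least squares approach of Balasubramanian et al. (2025) treats one index, Gaussian curves and a link with nonzero average derivative. Functional sliced inverse regression is optimal under linearity and coverage conditions (Chen et al., 2023), which exclude general designs and symmetric links. In fixed dimension, Hristache et al. (2001) and Xia et al. (2002) avoid these conditions by alternating gradient estimation with a change of metric. The same idea drives the recursive feature machines of Radhakrishnan et al. (2024), and Zhu et al. (2026) prove subspace recovery from kernel gradient outer products. For high-dimensional isotropic covariates, index models exhibit computational barriers (Song et al., 2021; Latourelle-Vigeant and Misiakiewicz, 2026). To our knowledge, no polynomial-time estimator has been shown to attain the functional minimax rate for general links.

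This paper makes three contributions.

(i) We construct such an estimator. It requires no linearity condition, no independence of the scores and no knowledge of their law. The main step turns logarithmic accuracy into polynomial accuracy. One kernel fit resolves the link up to frequency $(\log n)^{s+1/2}$, and we show that its gradients localize the indices well enough to double the resolution at the same cost.

(ii) For every fixed model, the estimator finds the number of indices, recovers their span and attains the minimax prediction rate without a logarithmic factor. Only two moments of the noise are used. This addresses the questions on identifiability and heavy tails raised by Liu and Chatla (2026).

(iii) We locate, up to a constant, the signal strength at which efficient learning at a polynomial rate becomes possible. We also show that adapting the features is necessary, because linear estimators converge logarithmically even when the signal is strong.

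Section 2 describes the estimator and states the main bound. Section 3 treats fixed models, Section 4 treats weak indices, and Section 5 lists limitations. All theorems are proved in Appendix A.

## 2 General Framework

We observe $n$ independent copies of $(Y,\boldsymbol X)$, where $Y=F_0(\boldsymbol X)+\epsilon$ and $\boldsymbol X=(X_1,\dots,X_q)$. Expand $X_j=\sum_k\xi_{jk}\varphi_k$ in a fixed orthonormal basis, with coefficients of order $k^{-m_1}$. Collect the rescaled coefficients in one sequence $Z$ by setting $Z_{q(k-1)+j}=k^{m_1}\xi_{jk}$.

If $\beta$ has Sobolev smoothness $m_2$, then $\langle X_j,\beta\rangle=\theta^\top Z$ with $\sum_kk^{2s}\theta_k^2<\infty$, where $s=m_1+m_2$. The multiple-index model therefore reads
$$F_0(\boldsymbol X)=h_0(\Theta_0^\top Z),$$
where $\Theta_0$ has $d$ columns. The risk of $\widehat F$ is $\mathcal E(\widehat F)=\|\widehat F-F_0\|^2$, with $\|\cdot\|$ the $L_2$ norm under the covariate law. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor.

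Fix $s>1$, integers $p\ge2$ and $d\ge1$, and constants $R\ge2$ and $0<\tau\le1$.

**Assumption A1.** $\mathbb E(\epsilon\mid\boldsymbol X)=0$ and $\mathbb E(\epsilon^2\mid\boldsymbol X)\le R^2$.

**Assumption A2.** (i) $\mathbb E\exp(v^\top Z)\le2\exp(R^2|v|^2/2)$ for all finitely supported $v$.

(ii) $Z=Z'+\tau G$, where $G$ is a sequence of independent standard normal variables that is independent of $Z'$.

**Assumption A3.** The partial derivatives of $h_0$ of orders $0,\dots,p$ are continuous and bounded by $R$. Each column $\theta$ of $\Theta_0$ satisfies $\sum_kk^{2s}\theta_k^2\le R^2$.

Assumption A3 is the smoothness class of Liu and Chatla (2026), and A1 weakens their noise condition. Assumption A2 is stronger than their design condition. Its second part is the usual condition of smoothed analysis (Spielman and Teng, 2004; Chandrasekaran et al., 2024). The law of $Z'$ is unknown and may be dependent, skewed or multimodal. Remark 2 shows that this part cannot simply be dropped.

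Signal strength is measured by
$$\Gamma=\mathbb E\big(\nabla_ZF_0\,\nabla_ZF_0^\top\big),\qquad\kappa=\lambda_d(\Gamma),$$
where $\lambda_d$ denotes the $d$-th largest eigenvalue. The operator $\Gamma$ is unchanged when a transformation of the indices is absorbed into the link. Let $P_0$ be the projection onto its range, and let $\mathcal P(k)$ be the set of laws satisfying A1–A3 with $\kappa\ge k$. Put
$$\kappa_n=(\log n)^{-(p-1)(2s+1)},\qquad r_n=n^{-\frac{2s}{2s+1}}+n^{-\frac{2p}{2p+d}}.$$

The estimator uses $z=(Z_1,\dots,Z_D)^\top$ with $D=\lceil n^{1/(2s+1)}\rceil$. The small constants $c_1,c_2$ below depend only on $(R,\tau,s,p,d)$. The symbol $\mathbb P_b$ denotes an average over the current batch of $b$ observations.

### 2.1 Recursive Kernel Initialization

Set $J=\lceil c_1\log n\rceil$ and $T=\lceil4\log_2(1/\kappa_n)\rceil$. For $t\ge0$, define
$$\Omega_t=\frac{2^tJ^{s+1/2}}{8R},\qquad K_t=4^{t/s}J,\qquad V_t=\operatorname{diag}\Big(\min\big\{k^{-2s},\,4^{-t}\max(k^{-2s},(kJ)^{-s})\big\}\Big)_{k\le D}.$$
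Let $\Pi_t$ project onto the coordinates $k\le K_{t+1}$. Fix a nonnegative piecewise polynomial $\varrho\in C^p(\mathbb R)$, supported in $[-1,1]$, whose integer translates sum to one.

Start from the subspace $\mathcal A_0=\{0\}$. For $t=0,\dots,T$, perform the following steps on a fresh batch of size $b=\lfloor n/(4T+4)\rfloor$.

**Metric.** Let $W_t=P_{\mathcal A_t}+V_t$, where $P_{\mathcal A_t}$ projects onto $\mathcal A_t$, and let $\mathcal D_t=W_t^{-1/2}\Pi_t\nabla$. Diagonalize $\Omega_t^2W_t/J=O\operatorname{diag}(\mu)O^\top$ with $\mu_1\ge\mu_2\ge\cdots$, and put $y=\operatorname{diag}(\mu)^{1/2}O^\top z$.

**Features.** Define
$$\mathcal N=\Big\{\nu\in\mathbb Z^{2J}:\sum_k\frac{\nu_k^2}{1+\mu_k}\le20R^2J\Big\},\qquad\varrho_\nu(y)=\prod_{k\le2J}\varrho(y_k-\nu_k).$$
Padding each $\nu$ with zeros, let
$$\Phi(z)=\Big(\varrho_\nu(y)\frac{(y-\nu)^\alpha}{\sqrt{\alpha!}}\Big)_{\nu\in\mathcal N,\ \alpha\in\mathbb N_0^D}.$$
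The associated kernel is $\sum_\nu\varrho_\nu(y)\varrho_\nu(\tilde y)\exp\langle y-\nu,\tilde y-\nu\rangle$.

**Fit.** Write $f_w=\langle w,\Phi\rangle$ and $Y^\flat=Y1\{|Y|\le e^J\}$. Let $\widehat f_t=f_{\widehat w}$, where $\widehat w$ minimizes
$$\mathbb P_b(Y^\flat-f_w)^2+\Omega_t^{-2p}\,\mathbb P_b|\mathcal D_t^pf_w|^2+n^{-1/8}|w|^2.\tag{2.1}$$
Here $\mathcal D_t^pf$ is the tensor of all $p$-fold derivatives. Empirical derivative penalties in kernel regression appear in Rosasco et al. (2013).

**Update.** Let $\mathcal U_t\subset\operatorname{range}(\Pi_t)$ be spanned by $d$ leading eigenvectors of $\widehat M_t=\mathbb P_b(\mathcal D_t\widehat f_t\,\mathcal D_t\widehat f_t^\top)$. Set $\mathcal A_{t+1}=\mathcal A_t+W_t^{1/2}\mathcal U_t$.

The output consists of $\widehat f_T$ and $\widehat\Gamma=W_T^{1/2}\widehat M_TW_T^{1/2}$.

### 2.2 Bottleneck Estimation

Let the columns of $A_0$ be $d$ leading orthonormal eigenvectors of $\widehat\Gamma$. Let $\psi(z)$ be the projection of $A_0^\top\Pi_T\nabla\widehat f_T(z)$ onto the ball of radius $dR^2$. Define
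$$\mathcal C=\{A\in\mathbb R^{D\times d}:A_0^\top A=I,\ |A-A_0|\le\kappa_n^2\},\qquad\gamma=c_2\min\{1,\max(\lambda_d(\widehat\Gamma),\kappa_n)\}.$$

Links are fitted on a graded partition. Put $L=n^{1/(2p+d)}$. For each $\nu\in\mathbb Z^d$ with $(1+|\nu|)^2\le L$, split $\nu+[0,1)^d$ into $\lceil L/(1+|\nu|)^2\rceil^d$ equal cubes. Let $\mathcal V$ consist of the functions that are polynomials of degree below $p$ on each small cube and vanish elsewhere. A *link fit at $A$* is the minimum-norm least squares regression of $Y$ on $A^\top z$ over $\mathcal V$, clipped to $[-2R,2R]$.

Let $N=\lceil\gamma^{-2}\log n\rceil$ and $A_1=A_0$. For $j=1,\dots,N$, take two fresh batches of size
$$b_j=\Big\lfloor\frac{n\gamma^2}{16(1+\gamma^2(N-j))^2}\Big\rfloor.$$
Compute a link fit $\widehat h_j$ at $A_j$ on the first batch. On the second, set
$$A_{j+1}=\operatorname{Proj}_{\mathcal C}\Big(A_j+\gamma\,\mathbb P_{b_j}\big[(Y-\widehat h_j(A_j^\top z))\,z\,\psi(z)^\top\big]\Big).\tag{2.2}$$
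This is a gradient step for the bottleneck weights, with $\psi$ in place of the gradient of the link. Related alternations are studied by Kalai and Sastry (2009) and Bietti et al. (2023).

These batches use at most $n/4$ observations. Finally, let $\widehat A=A_{N+1}$, compute a link fit $\widehat h$ at $\widehat A$ from $\lfloor n/4\rfloor$ unused observations, and return $\widehat F=\widehat h(\widehat A^\top z)$. Let $\widehat P$ project onto the columns of $\widehat A$, padded with zeros.

**Theorem 1.** *There are constants $C_0,C,n_0$, depending only on $(R,\tau,s,p,d)$, with the following property. For $n\ge n_0$, the estimator is computed in at most $n^3(\log n)^C$ operations. If Assumptions A1–A3 hold and $\kappa\ge C_0\kappa_n$, then*
$$\mathbb E\,\mathcal E(\widehat F)+\mathbb E|\widehat P-P_0|^2\le C\kappa^{-4}\Big(n^{-\frac{2s}{2s+1}}+n^{-\frac{2p}{2p+d}}\Big).$$

We count real arithmetic operations and evaluations of elementary functions, and charge cubic cost for eigendecompositions. The estimator does not use $\kappa$. The factor $\kappa^{-4}$ is at most a power of $\log n$, so the bound is nearly minimax throughout the stated range.

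The threshold comes from the first round. That fit estimates the gradient with squared error of order $\Omega_0^{2-2p}\asymp\kappa_n$, and the recursion contracts once this is a small fraction of $\kappa$. A net over the indices of polynomial size would resolve only frequencies of order $(\log n)^s$. The extra factor $\sqrt{\log n}$ in $\Omega_0$ parallels the rate that Y. Liu (2026) obtains for Lipschitz functionals under known product laws.

## 3 Application I – Fixed Multiple-index Models

A lower bound on $\kappa$ does not make the statistical problem easier.

**Theorem 2.** *There are $k_0,c>0$ such that, for all large $n$, $\inf_{\widehat F}\sup_{\mathcal P(k_0)}\mathbb E\,\mathcal E(\widehat F)\ge cr_n$.*

The proof adapts Theorem 5 of Liu and Chatla (2026) so that $\kappa$ stays bounded below. Together, Theorems 1 and 2 show that $\widehat F$ is minimax rate optimal on $\mathcal P(k)$ for each fixed $0<k\le k_0$.

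For a fixed model, no condition on $\kappa$ is needed, and $d$ may be only an upper bound on the number of indices.

**Corollary 1.** *Fix a law satisfying A1–A3 with $F_0$ nonconstant, and let $d_0=\operatorname{rank}(\Gamma)$. Tune the estimator with $d^pR$ in place of $R$. In Section 2.2, replace $d$ by the number $\widehat d$ of eigenvalues of $\widehat\Gamma$ above $\kappa_n$, restricted to $\{1,\dots,d\}$. Then $\mathbb P(\widehat d\ne d_0)\le1/n$ for large $n$, and*
$$\mathbb E\,\mathcal E(\widehat F)+\mathbb E|\widehat P-P_0|^2=O\Big(n^{-\frac{2s}{2s+1}}+n^{-\frac{2p}{2p+d_0}}\Big).$$

**Remark 1** (Irregular grids). Suppose that each curve is observed at no fewer than $M\ge n^4$ points and that the assumptions of Theorem 3 of Liu and Chatla (2026) also hold. Their Lemmas 9 and 12 give $\mathbb E|\widehat z-z|^2\le CD^{2m_1+3}/M^2\le Cn/M^2$ for the trapezoidal coefficients. Add independent $N(0,n^{-2}I)$ noise to $\widehat z$. Over the training sample and one test curve, the data are then within total variation $Cn^{5/2}/M=O(1/n)$ of the data obtained by adding the same noise to $z$. The latter satisfy A2 and (A.1) below, with a larger $R$, and the proof uses nothing else. Hence Theorem 1 remains valid.

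## 4 Application II – Weak-index Models

We now show that $\kappa_n$ cannot be replaced by a sequence of smaller order, even for one index and a known Gaussian design.

A *statistical query algorithm of order $a$* adaptively chooses at most $n^a$ functions $\phi(Z,Y)\in[-1,1]$. It receives the expectation of each up to an adversarial error of $n^{-a}$. This model includes gradient training of a polynomial-size network with bounded gradients known to that accuracy.

For unrestricted algorithms we use the following hypothesis.

**Hypothesis H.** Let $v$ be uniform on the sphere of radius $\sqrt{8\pi J}$ in $\mathbb R^J$. Consider independent samples $(g,\vartheta)$ with $g\sim N(0,I_J)$. Either $\vartheta=v^\top g+N(0,1)$ modulo $2\pi$, or $\vartheta$ is uniform and independent of $g$. There is $c_0>0$ such that, for all large $J$, no algorithm of size and running time at most $2^{c_0J}$ distinguishes the two cases with both error probabilities below $1/4$.

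This is the continuous learning with errors problem of Bruna et al. (2021), who give a polynomial-time quantum reduction to it from worst-case lattice problems. Its exponential hardness is a conjecture.

**Theorem 3.** *Let $d=1$ and $a\ge1$. There is $c>0$ such that, for all large $n$,*
$$\sup_{\mathcal P(c\kappa_n)}\mathbb E\,\mathcal E(\widehat F)\ge c(\log n)^{-p(2s+1)}$$
*holds (i) for every statistical query algorithm of order $a$, and (ii) under Hypothesis H, for every estimator that is fitted and evaluated in time $n^a$.*

The proof embeds the periodic ridge functions of Shamir (2018) and Song et al. (2021) in the functional model and follows their arguments. Combined with Theorem 1, it shows that changing the constant in front of $\kappa_n$ moves the best computable rate from logarithmic to nearly minimax. The proof also covers $p=1$, where $\kappa_n=1$. This explains the restriction $p\ge2$.

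Call an estimator *linear* if it has the form $\sum_iY_i\ell_i(\cdot)$, where the functions $\ell_i$ depend only on the training covariates.

**Theorem 4.** *Let $d=1$. There is $c>0$ such that, for all large $n$, every linear estimator satisfies $\sup_{\mathcal P(1/3)}\mathbb E\,\mathcal E(\widehat F)\ge c(\log n)^{-p(2s+1)}$.*

This covers kernel ridge regression, linear smoothers on principal component scores, and networks whose last layer alone is fitted by ridge regression. On the same class, the learned bottleneck attains $r_n$.

**Remark 2** (Role of the Gaussian component). Let $Z_1$ be Bernoulli$(1/2)$ and $Z_k=(1-Z_1)G_k$ for $k\ge2$. This design satisfies A2(i) and the covariate assumptions of Liu and Chatla (2026). To the link used for Theorem 3, add a fixed smooth bump supported in $[1/2,3/2]$ with nonzero slope at $1$. Then $\kappa$ is bounded below. Observations with $Z_1=1$ carry no information about the hidden vector. Those with $Z_1=0$ reach the bump with probability at most $\exp(-c(\log n)^{2s})$. The reduction for Theorem 3(ii) therefore applies to the latter observations. Under Hypothesis H, Theorem 1 is false without A2(ii).

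## 5 Conclusion and Limitations

Under a smoothed design, the minimax rate of the functional multiple-index model can be attained in nearly cubic time. It remains attainable, up to logarithms, for signals as weak as $(\log n)^{-(p-1)(2s+1)}$, where the computational lower bounds begin.

The results do not show that gradient descent from a random initialization succeeds, and our link estimator is piecewise polynomial rather than a ReLU network. The constants and $n_0$ are large, and we report no experiments. The tuning depends on $(R,\tau,s,p)$. Assumption A2(ii) excludes bounded scores. We do not claim that the power $\kappa^{-4}$, the grid size in Remark 1 or the rate for $\widehat P$ is optimal.

## A Technical Proofs

Throughout, $n$ is large and $c,C$ depend only on $(R,\tau,s,p,d)$. A quantity is *polylogarithmic* if it is at most $(\log n)^C$. The quantities $2^T$, $\Omega_T$, $K_{T+1}$ and $1/\kappa_n$ are polylogarithmic. In particular, every negative power of $n$, including $e^{-J}$, is $o(\Omega_T^{-2p})$.

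Let $\Theta$ consist of the first $D$ rows of $\Theta_0$. Put $F(z)=h_0(\Theta^\top z)$ and $\Gamma_D=\mathbb E(\nabla F\nabla F^\top)$, and write $z=z'+\tau g$. The omitted rows have norm at most $CD^{-s}$, and both $h_0$ and $\nabla h_0$ are Lipschitz. Therefore
$$\|F-F_0\|+\|\mathbb E(Y\mid z)-F\|\le CD^{-s},\qquad\mathbb E(Y^2\mid z)\le4R^2,\qquad\kappa/2\le\lambda_d(\Gamma_D)\le2\kappa.\tag{A.1}$$
We have $\Gamma_D=\Theta H\Theta^\top$, where $H=\mathbb E(\nabla h_0\nabla h_0^\top)$ with the gradient evaluated at $\Theta^\top z$. Since $\Theta$ and $H$ are bounded,
$$H\succeq c\kappa I,\qquad\Theta^\top\Theta\succeq c\kappa I,\qquad\kappa\le C.\tag{A.2}$$

### A.1 Preliminary Lemmas

**Lemma 1.** *If $0\preceq B\preceq I/(4R^2)$, then $\mathbb E\exp(z^\top Bz)\le2\exp(2R^2\operatorname{tr}B)$. The same holds for $z'$.*

*Proof.* For an independent standard normal vector $\tilde g$, Assumption A2(i) gives
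$$\mathbb Ee^{z^\top Bz}=\mathbb Ee^{\sqrt2\,\tilde g^\top B^{1/2}z}\le2\det(I-2R^2B)^{-1/2}.$$
Now use $-\log(1-x)\le2x$ on $[0,1/2]$. By Jensen's inequality, $z'$ also satisfies A2(i). □

The next lemma is a Gaussian inequality of Landau–Kolmogorov type. Its constants depend on neither the dimension nor the law of $z'$.

**Lemma 2.** *Let $\mathcal D=Q^{1/2}\nabla$ with $Q\succeq0$. Let $f\in C^p$ satisfy $\mathbb E|\mathcal D^jf|^2<\infty$ for $0\le j\le p$. For every positive $\Lambda\ge2p\|Q\|_{\rm op}/\tau^2$,*
$$\mathbb E|\mathcal Df|^2\le\Lambda\|f\|^2+2^p\Lambda^{1-p}\,\mathbb E|\mathcal D^pf|^2.$$

*Proof.* Condition on $z'$ and rotate so that $Q/\tau^2=\operatorname{diag}(q_k)$. Put $\bar q=\max_kq_k$. Let $f_\alpha$ be the coefficients of $g\mapsto f(z'+\tau g)$ in the orthonormal Hermite basis. The conditional mean of $|\mathcal D^jf|^2$ is $\sum_\alpha f_\alpha^2\ell_j(\alpha)$, where
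$$\ell_0=1,\qquad\ell_j(\alpha)=\sum_kq_k\alpha_k\,\ell_{j-1}(\alpha-e_k).$$
Since $\ell_1(\alpha-e_k)\ge\ell_1(\alpha)-\bar q$, induction gives $\ell_j\ge(\ell_1-j\bar q)_+^j$. Thus $\ell_1>\Lambda$ implies $\ell_p\ge(\ell_1/2)^p\ge2^{-p}\Lambda^{p-1}\ell_1$. In all cases $\ell_1\le\Lambda+2^p\Lambda^{1-p}\ell_p$. Sum over $\alpha$ and average over $z'$. □

**Lemma 3.** *(a) For i.i.d. variables in a Hilbert space, $\mathbb E|\mathbb P_b\eta-\mathbb E\eta|^8\le Cb^{-4}\mathbb E|\eta|^8$.*

*(b) Suppose that $\mathbb E(Y^2\mid u)\le m^2$, and let $\bar h=\mathbb E(Y\mid u)$. The minimum-norm least squares fit over a linear space $\mathcal V$ from $b$ observations, clipped at $\pm m$, satisfies*
$$\mathbb E\|\widehat h-\bar h\|^2\le\inf_{f\in\mathcal V}\|f-\bar h\|^2+8m^2\dim(\mathcal V)/(b+1).$$

*Proof.* Part (a) follows from symmetrization and the Khintchine–Kahane inequality. Part (b) is Theorem 1 of Mourtada et al. (2021). □

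### A.2 Proofs of Results in Section 2

In round $t$ we condition on the earlier rounds and drop the subscript from $W,\Pi,\mathcal D,\Omega$. By induction, $\mathcal A_t\subset\operatorname{range}(\Pi)$ and $\dim\mathcal A_t\le dt\le J$. Hence $W$ commutes with $\Pi$, and $V_t\preceq W\preceq2I$. We use the identity
$$|W^{-1/2}\theta|^2=\min\{|\theta'|^2+|V_t^{-1/2}\theta''|^2:\theta=\theta'+\theta'',\ \theta'\in\mathcal A_t\}.\tag{A.3}$$

The recursion maintains the following property.

**Property $(I_t)$.** Every column $\theta$ of $\Theta$ can be written as $\theta'+\theta''$ with $\theta'\in\mathcal A_t$ and $|V_t^{-1/2}\theta''|\le2R$.

Under $(I_t)$ we have $|\theta'|\le3R$, so (A.3) gives $|W^{-1/2}\theta|\le4R$. Consequently $|\mathcal D^jF|\le C$ for $j\le p$.

**Lemma 4.** *The following hold for $t\le T$, with $C$ independent of $t$ and $c_1$.*

*(a) $|\mathcal N|\le e^{CJ}$, and $\mathbb E|\mathcal D^j\Phi|^{16}\le e^{CJ}$ for $0\le j\le p$.*

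*(b) Under $(I_t)$, there is $w_*$ with $|w_*|^2\le e^{CJ}$ and*
$$\|f_{w_*}-F\|^2+\Omega^{-2p}\,\mathbb E|\mathcal D^pf_{w_*}|^2\le C\Omega^{-2p}.$$

*Proof.* **Step 1: eigenvalues.** The diagonal of $V_t$ is nonincreasing. The $k$-th entry of $\Omega^2V_t/J$ is at most $\max\{(J/k)^{2s},(J/k)^s\}/(64R^2)$. Since $W-V_t$ has rank at most $dt$, Weyl's inequality bounds $\mu_{k+dt}$ by the same quantity. The first $dt=O(\log\log n)$ eigenvalues are polylogarithmic. Using $J^J/J!\le e^J$ and $s>1$, we obtain
$$\sum_{k\le2J}\log(1+\mu_k)\le CJ,\qquad\max_{k>2J}\mu_k\le\frac1{64R^2},\qquad\sum_{k>2J}\mu_k\le CJ.\tag{A.4}$$
It follows that
$$|\mathcal N|\le e^{20R^2J}\prod_{k\le2J}\sum_{i\in\mathbb Z}e^{-i^2/(1+\mu_k)}\le e^{20R^2J}\prod_{k\le2J}3\sqrt{1+\mu_k}\le e^{CJ}.$$

**Step 2: moments.** At most $K_{t+1}$ coordinates of $\mathcal D$ are nonzero, and each is a derivative in $y$ along a vector of length $\Omega/\sqrt J$. For partial derivatives in $y$ of order at most $p$, we have $\sum_\nu|\partial^\alpha\varrho_\nu|\le C$. These functions involve only $2J$ coordinates. Hence $\sum_\nu|\mathcal D^j\varrho_\nu|$ is polylogarithmic, uniformly in $y$.

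The entire map $x\mapsto(x^\alpha/\sqrt{\alpha!})_\alpha$ has norm $e^{|x|^2/2}$ at complex $x$. By Cauchy's estimate, its derivatives of order at most $p$ along unit vectors have norm at most $Ce^{|x|^2}$. On the support of $\varrho_\nu$ we have $|y-\nu|^2\le2J+\sum_{k>2J}y_k^2$. Leibniz's rule gives
$$|\mathcal D^j\Phi|\le\exp\Big(CJ+\sum_{k>2J}y_k^2\Big).$$
Lemma 1 and (A.4) now prove (a).

**Step 3: plane waves.** Put $\chi=\sum_{\nu\in\mathcal N}\varrho_\nu$. If $\varrho_\nu(y)\ne0$, then
$$\sum_k\frac{\nu_k^2}{1+\mu_k}\le2\sum_{k\le2J}(O^\top z)_k^2+4J.$$
Thus $\chi=1$ on the open set $E=\{\sum_{k\le2J}(O^\top z)_k^2<8R^2J\}$. Lemma 1 and Markov's inequality give $\mathbb P(E^c)\le2e^{-J}$.

For $\omega\in\mathbb R^d$ with $|\omega|\le\Omega$, we can write $\omega^\top\Theta^\top z=v^\top y$, where $|v|^2=J\Omega^{-2}|W^{-1/2}\Theta\omega|^2\le CJ$. The expansion
$$\chi(y)e^{iv^\top y}=\sum_{\nu,\alpha}e^{iv^\top\nu}\frac{(iv)^\alpha}{\sqrt{\alpha!}}\,\Phi_{\nu,\alpha}(z)$$
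has squared coefficient norm $|\mathcal N|e^{|v|^2}\le e^{CJ}$.

**Step 4: the link.** Multiply $h_0$ by a smooth cutoff that equals one for $|u|\le\log n$ and zero for $|u|\ge2\log n$. Convolve the product with $\Omega^d\varsigma(\Omega\,\cdot)$. Here $\varsigma$ is a fixed real Schwartz function whose Fourier transform equals one near zero and is supported in the unit ball. Call the result $\tilde h$.

The derivatives of $\tilde h$ up to order $p$ are bounded by $C$. Since the moments of $\varsigma$ of positive order vanish, Taylor's theorem gives $|\tilde h-h_0|\le C\Omega^{-p}$ on $\{|u|\le\log n\}$. The Fourier transform of $\tilde h$ is supported in $\{|\omega|\le\Omega\}$ and has $L_1$ norm at most $C(\Omega\log n)^d$.

Integrating the expansion of Step 3 and taking real parts gives $f_{w_*}=\chi\,\tilde h(\Theta^\top z)$ with $|w_*|^2\le e^{CJ}$. This function is bounded by $C$. Moreover, $|\mathcal D^pf_{w_*}|$ is at most $C$ on $E$ and is polylogarithmic everywhere. Since $\mathbb P(|\Theta^\top z|>\log n)\le1/n$, part (b) follows. □

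We now fix $c_1$ so small that all factors $e^{CJ}$ in Lemma 4 and the next proof are at most $n^{1/20}$.

**Lemma 5.** *Under $(I_t)$, with probability at least $1-n^{-3/2}$,*
$$\|\widehat f_t-F\|^2\le C\Omega^{-2p},\qquad\mathbb E|\mathcal D^p(\widehat f_t-F)|^2\le C,\qquad|\widehat M_t-M_t|\le Cn^{-1/8}.$$
*Here $M_t=\mathbb E(\mathcal D\widehat f_t\,\mathcal D\widehat f_t^\top)$, and the expectations are over a new $z$.*

*Proof.* Apply Lemma 3(a) to $Y^\flat\Phi$ and to $\mathcal D^j\Phi\otimes\mathcal D^j\Phi$ for $j=0,1,p$. By Lemma 4(a), all four averages lie within $\delta=n^{-1/4}$ of their means, except with probability $n^2b^{-4}e^{CJ}\le n^{-3/2}$. We work on this event.

Let $F^\flat=\mathbb E(Y^\flat\mid z)$. By (A.1), $\|F^\flat-F\|\le C(e^{-J}+D^{-s})$. Define
$$\mathcal L(w)=\|f_w-F^\flat\|^2+\Omega^{-2p}\,\mathbb E|\mathcal D^pf_w|^2.$$
Up to a term free of $w$, the first two terms of (2.1) differ from $\mathcal L(w)$ by at most $3\delta(1+|w|^2)$. Comparing $\widehat w$ with $w_*$ gives
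$$\mathcal L(\widehat w)+\tfrac12n^{-1/8}|\widehat w|^2\le\mathcal L(w_*)+2n^{-1/8}|w_*|^2+6\delta\le C\Omega^{-2p}.$$
This proves the first two claims. It also gives $|\widehat w|^2\le Cn^{1/8}$, so $|\widehat M_t-M_t|\le\delta|\widehat w|^2\le Cn^{-1/8}$. □

**Lemma 6.** *If $C_0$ is large enough and $\kappa\ge C_0\kappa_n$, then with probability at least $1-1/n$,*
$$\big(\mathbb E|\Pi_T\nabla\widehat f_T-\nabla F|^2\big)^{1/2}+|\widehat\Gamma-\Gamma_D|\le C\kappa_n^4.$$

*Proof.* Property $(I_0)$ holds by A3. We first show that $(I_t)$ and the conclusions of Lemma 5 imply $(I_{t+1})$.

**Step 1: gradient error.** Here $Q=W^{-1}\Pi$, and $\|Q\|_{\rm op}\le K_{t+1}^{2s}=16^{t+1}J^{2s}$. For large $n$ we may take $\Lambda=16^{t+1}\Omega_0^2\ge\Omega_t^2$ in Lemma 2. Since $p\ge2$,
$$\mathbb E|\mathcal D(\widehat f_t-F)|^2\le C\Lambda\Omega_t^{-2p}\le C\,4^{t(2-p)}\Omega_0^{2-2p}\le C\kappa_n.$$

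**Step 2: subspace error.** Let $P$ project onto $\mathcal U_t$. Let $P_*$ be a rank $d$ projection whose range contains the columns of $W^{-1/2}\Pi\Theta$, so that $(I-P_*)\mathcal DF=0$. Because $P$ maximizes $\operatorname{tr}(P\widehat M_t)$ among rank $d$ projections,
$$\mathbb E|(I-P)\mathcal D\widehat f_t|^2\le\mathbb E|(I-P_*)\mathcal D\widehat f_t|^2+2\sqrt d\,|\widehat M_t-M_t|\le C\kappa_n.$$
Hence $\mathbb E|(I-P)\mathcal DF|^2\le C\kappa_n$. Since $\mathcal DF=W^{-1/2}\Pi\Theta\nabla h_0$, (A.2) yields
$$|(I-P)W^{-1/2}\Pi\Theta|^2\le C\kappa_n/\kappa\le R^2/4$$
once $C_0$ is large.

**Step 3: contraction.** For a column $\theta$, Step 2 gives $\Pi\theta=W^{1/2}u+\tilde\theta$ with $u\in\mathcal U_t$ and $|W^{-1/2}\tilde\theta|\le R/2$. By (A.3), $\tilde\theta=\theta'+\theta''$ with $\theta'\in\mathcal A_t$ and $|V_t^{-1/2}\theta''|\le R/2$. Then $W^{1/2}u+\theta'\in\mathcal A_{t+1}$.

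We have $V_{t+1}\succeq V_t/4$, and the $k$-th entry of $V_{t+1}$ equals $k^{-2s}$ for $k>K_{t+1}$. Therefore
$$\big|V_{t+1}^{-1/2}\big(\theta''+(I-\Pi)\theta\big)\big|\le R+R,$$
which is $(I_{t+1})$.

**Step 4: the last round.** By a union bound, the conclusions of Lemma 5 hold at $t=T$ with probability at least $1-1/n$. Since $W\preceq2I$, we have $|(\Pi\nabla)^pf|^2\le2^p|\mathcal D^pf|^2$. Lemma 2 with $Q=\Pi_T$ and $\Lambda=\Omega_T^2$ gives
$$\mathbb E|\Pi_T\nabla(\widehat f_T-F)|^2\le C\Omega_T^{2-2p}\le C4^{-T}.$$
Also $|(I-\Pi_T)\nabla F|\le CK_{T+1}^{-s}\le C2^{-T}$. As $2^{-T}\le\kappa_n^4$, the gradient bound follows. Finally, $\widehat\Gamma$ lies within $Cn^{-1/8}$ of the second moment matrix of $\Pi_T\nabla\widehat f_T$, which gives the other bound. □

For the next two lemmas, condition on the event of Lemma 6. The matrix $\Gamma_D$ has rank $d$. By the Davis–Kahan theorem, the projections onto the spans of $A_0$ and $\Theta$ differ by at most $C\kappa_n^3$. The span of $\Theta$ therefore has a basis $A_*$ with $A_0^\top A_*=I$ and $|A_*-A_0|\le C\kappa_n^3$. In particular, $A_*\in\mathcal C$.

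Put $h_*(u)=h_0(\Theta^\top A_0u)$ and $\psi_*(z)=\nabla h_*(A_*^\top z)$. Then $F=h_*(A_*^\top z)$ and $\nabla F=A_*\psi_*$. Also $\psi_*=A_0^\top\nabla F$ has norm at most $dR^2$. Hence
$$\mathbb E(\psi_*\psi_*^\top)\succeq c\kappa I,\qquad\big(\mathbb E|\psi-\psi_*|^4\big)^{1/4}\le C\kappa_n^2.\tag{A.5}$$
Every $A\in\mathcal C$ satisfies $I\preceq A^\top A\preceq2I$. For such $A$, define $h_A(u)=\mathbb E(F\mid A^\top z=u)$.

**Lemma 7.** *A link fit at $A\in\mathcal C$ from $b\le n$ fresh observations satisfies $\mathbb E\|\widehat h(A^\top z)-h_A(A^\top z)\|^2\le Cr_nn/b$.*

*Proof.* Let $S=A^\top A$, and let $P$ project onto the span of $A$. Put $\eta_1=A^\top z'$ and $\eta_2=\Theta^\top(I-P)z$. The pair $(\eta_1,\eta_2)$ is independent of $A^\top g\sim N(0,S)$. Bayes' formula gives
$$h_A(u)=\mathbb E_u\,h_0(\eta_2+\Theta^\top AS^{-1}u),$$
where $\mathbb E_u$ reweights the law of $(\eta_1,\eta_2)$ in proportion to $\pi_u=\exp\{-|S^{-1/2}(u-\eta_1)|^2/(2\tau^2)\}$.

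We have $\pi_u\le1$. Since $\mathbb P(|\eta_1|\le C)\ge1/2$, we also have $\mathbb E\pi_u\ge e^{-C(1+|u|^2)}$. Lemma 1 then gives $\mathbb E_ue^{c|\eta_1|^2}\le e^{C(1+|u|^2)}$, and so $\mathbb E_u|\eta_1|^j\le C(1+|u|)^j$ for $j\le p$. Repeated use of
$$\nabla_u\mathbb E_u\phi=\mathbb E_u\nabla_u\phi+\tau^{-2}\operatorname{Cov}_u(\phi,S^{-1}\eta_1)$$
shows that $|\partial^\alpha h_A(u)|\le C(1+|u|)^p$ for all derivatives of order at most $p$.

On each cube of the partition, approximate $h_A$ by a Taylor polynomial of degree $p-1$. The error is at most $CL^{-p}(1+|u|)^{3p}$. The same bound holds outside the partition, because there $(1+|u|)^2\ge cL$ and $|h_A|\le R$. The squared $L_2$ approximation error is thus at most $CL^{-2p}$.

Moreover, $\dim\mathcal V\le CL^d\sum_\nu(1+|\nu|)^{-2d}\le CL^d$. Lemma 3(b) and (A.1) bound the risk by $C(L^{-2p}+D^{-2s}+L^d/b)$. □

**Lemma 8.** *For $A\in\mathcal C$, put $\Delta=A_*-A$, $e_A=F-h_A(A^\top z)$ and $\Psi(A)=\mathbb E(e_Az\psi^\top)$. Then*
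$$\|e_A\|+|\Psi(A)|\le C|\Delta|,\qquad\langle\Psi(A),\Delta\rangle\ge c\kappa|\Delta|^2.$$

*Proof.* Conditional expectation is an $L_2$ projection, so $\|e_A\|\le\|F-h_*(A^\top z)\|\le C|\Delta|$. For any $f\in L_2$,
$$|\mathbb E(fz\psi^\top)|=\sup_{|B|=1}\mathbb E(f\,\psi^\top B^\top z)\le C\|f\|.\tag{A.6}$$
This proves the first claim.

By Taylor's theorem, (A.5) and $|\Delta|\le2\kappa_n^2$,
$$\big\|\psi^\top\Delta^\top z-\{F-h_*(A^\top z)\}\big\|\le C\kappa_n^2|\Delta|.$$
Since $e_A$ is orthogonal to all functions of $A^\top z$, it follows that
$$\langle\Psi(A),\Delta\rangle\ge\|e_A\|^2-C\kappa_n^2|\Delta|^2.\tag{A.7}$$

It remains to bound $\|e_A\|$ from below. Let $P$ project onto the span of $A$, let $\mathcal G=\sigma(z',Pg)$, and put $\bar\psi=\mathbb E(\psi_*\mid\mathcal G)$. The variable $A^\top z$ is $\mathcal G$-measurable. Bessel's inequality and Gaussian integration by parts give
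$$\|e_A\|^2\ge\mathbb E\operatorname{Var}(F\mid\mathcal G)\ge\mathbb E\big|\mathbb E\{F(I-P)g\mid\mathcal G\}\big|^2=\tau^2\,\mathbb E|(I-P)\Delta\bar\psi|^2.$$

Because $A^\top A\succeq I$ and $A_0^\top\Delta=0$, we have $|P\Delta\bar\psi|\le|(A-A_0)^\top\Delta\bar\psi|\le\kappa_n^2|\Delta\bar\psi|$. In addition,
$$\mathbb E|\bar\psi-\psi_*|^2\le\mathbb E|\nabla h_*(A^\top z)-\psi_*|^2\le C\kappa_n^4.$$
With (A.5), these bounds give $\|e_A\|^2\ge c\kappa|\Delta|^2$. Since $\kappa_n^2=o(\kappa)$, (A.7) completes the proof. □

**Proof of Theorem 1.** **Step 1: the bottleneck.** Let $\widehat\Psi_j$ be the batch average in (2.2). Given $A_j$ and $\widehat h_j$, its total variance is at most $CD/b_j$. By (A.1) and (A.6), its mean differs from $\Psi(A_j)$ by at most $C(D^{-s}+\|\widehat h_j-h_{A_j}\|)$. Lemma 7 gives
$$\mathbb E|\widehat\Psi_j-\Psi(A_j)|^2\le Cr_nn/b_j.$$

By Lemma 6, $\gamma\asymp c_2\kappa$. If $c_2$ is small, Lemma 8 gives, for all $A\in\mathcal C$,
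$$|\Delta-\gamma\Psi(A)|\le(1-2c\kappa\gamma+C\gamma^2)^{1/2}|\Delta|\le(1-\gamma^2)|\Delta|.$$
Projection onto the convex set $\mathcal C$ does not increase the distance to $A_*$. Thus $\delta_j=(\mathbb E|A_j-A_*|^2)^{1/2}$ satisfies
$$\delta_{j+1}\le(1-\gamma^2)\delta_j+C\sqrt{r_n}\,\{1+\gamma^2(N-j)\}.$$
We have $(1-\gamma^2)^N\le1/n$ and $\sum_{i\ge0}(1-\gamma^2)^i(1+\gamma^2i)\le2\gamma^{-2}$. It follows that $\delta_{N+1}^2\le C\kappa^{-4}r_n$.

**Step 2: the risk.** By (A.1) and Lemmas 7 and 8, the prediction risk is at most $C(r_n+\delta_{N+1}^2)$. The projection $\widehat P$ lies within $C|\widehat A-A_*|$ of the projection onto the span of $\Theta$. By (A.2), the latter lies within $CD^{-s}\kappa^{-1/2}$ of $P_0$. Both losses are bounded, so failure of the event in Lemma 6 contributes at most $C/n$.

**Step 3: the cost.** The minimizer of (2.1) lies in the span of the vectors $\Phi(z_i)$ and the entries of $\mathcal D^p\Phi(z_i)$. There are at most $n(\log n)^C$ of these. Each inner product is a derivative of the explicit kernel and costs at most $|\mathcal N|D(\log n)^C\le n$ operations. The set $\mathcal N$ is enumerated coordinate by coordinate, and its size bound holds for every sample. Each round therefore reduces to a linear system of size $n(\log n)^C$. Each link fit costs $O(n^3)$, and both $T$ and $N$ are polylogarithmic. □

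### A.3 Proofs of Results in Section 3

**Proof of Theorem 2.** Let the $Z_k$ and $\epsilon$ be independent standard normal variables. Start from the link $h^\circ(u)=d^{-1}\sum_l\sin u_l$ and the columns $\theta_l=d^{-s}e_l$. This model has $\kappa=2k_0$ for some $k_0>0$.

**Step 1.** Replace $\theta_1$ by $\theta_1+cD^{-s-1/2}\sum_{k=D+1}^{2D}\omega_ke_k$, with $\omega_k=\pm1$. If $|\theta|^2=|\tilde\theta|^2=\sigma^2$, then
$$\|\sin(\theta^\top Z)-\sin(\tilde\theta^\top Z)\|^2=2e^{-\sigma^2}\{\sinh\sigma^2-\sinh(\theta^\top\tilde\theta)\}.$$
This lies between $e^{-\sigma^2}|\theta-\tilde\theta|^2$ and $|\theta-\tilde\theta|^2$. Squared distances in the family are therefore of order $D^{-2s-1}$ times the Hamming distance. For small $c$, neighbouring $n$-sample laws have Kullback–Leibler divergence at most $1/8$. Assouad's lemma (Tsybakov, 2009, Section 2.7.2) gives a lower bound of order $D^{-2s}$.

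**Step 2.** Keep the original indices and add $cL^{-p}\sum_\nu\omega_\nu\phi(Lu-\nu)$ to $h^\circ$. Here $\phi$ is a smooth bump in $(0,1)^d$ and $\nu\in\{0,\dots,\lfloor L\rfloor-1\}^d$. The index density is bounded above and below on $[0,1]^d$, so squared distances are of order $L^{-2p-d}=1/n$ times the Hamming distance. Assouad's lemma gives a lower bound of order $L^{-2p}$.

Both families satisfy A3 for small $c$. Since $p\ge2$, both change $\Gamma$ by $o(1)$, and hence lie in $\mathcal P(k_0)$. □

**Proof of Corollary 1.** Restrict the link to $(\ker\Theta_0)^\perp\subset\mathbb R^d$, in orthonormal coordinates. By A2(ii), the index vector now has an everywhere positive density. The link is therefore constant along every vector in the kernel of $\mathbb E(\nabla h_0\nabla h_0^\top)$. Removing these directions leaves a model with $d_0$ indices and $\lambda_{d_0}(\Gamma)>0$. It satisfies A3 with constant $d^pR$.

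The proof of Lemma 6 only requires the number of retained eigenvectors to be fixed and at least the number of indices. Hence $|\widehat\Gamma-\Gamma_D|\le C\kappa_n^4$ with probability at least $1-1/n$. On this event $\widehat d=d_0$ for large $n$, and the proof of Theorem 1 applies with $d_0$. □

### A.4 Proofs of Results in Section 4

In this subsection the $Z_k$ are independent standard normal variables. Reset $J=\lceil C_a\log n\rceil$, with $C_a$ large, and put $\Omega=6\sqrt J(J+1)^s$. For $v\in\mathbb R^J$, define
$$\theta_v=(1,v^\top/\Omega,0,\dots)^\top,\qquad F_v=\Omega^{-p}\cos(\Omega\,\theta_v^\top Z).$$
If $|v|\le6\sqrt J$, this model satisfies A3. Direct Gaussian integration gives $\|F_v\|^2\ge\Omega^{-2p}/2$ and $\kappa\ge\Omega^{2-2p}/3\ge c\kappa_n$. Here $\Omega^{-2p}\asymp(\log n)^{-p(2s+1)}$, and constants may depend on $a$ and $c_0$.

**Lemma 9.** *Let $v\sim N(0,I_J)$ and $E_{j,v}=\exp(ij\Omega\,\theta_v^\top Z)$. For $f\in L_2$ and every nonzero integer $j$,*
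$$\mathbb E_v|\langle f,E_{j,v}\rangle|^2\le(1+4j^2)^{-J/4}\|f\|^2.$$

*Proof.* The operator $\mathbb E_v(E_{j,v}\otimes E_{j,v})$ has squared Hilbert–Schmidt norm $\mathbb E_{v,v'}e^{-j^2|v-v'|^2}=(1+4j^2)^{-J/2}$. Its operator norm is at most its Hilbert–Schmidt norm. □

Let $\mathcal S$ be any fixed subspace of dimension at most $n$. Lemma 9, applied to an orthonormal basis of $\mathcal S$, and Markov's inequality give
$$\mathbb P_v\Big(|v|\le6\sqrt J,\ \operatorname{dist}^2(F_v,\mathcal S)\ge\tfrac14\Omega^{-2p}\Big)\ge1-\tfrac1{36}-4n5^{-J/4}\ge\tfrac34.\tag{A.8}$$

**Proof of Theorem 3.** **Part (i).** Take standard normal noise. For a query $\phi$, expand the smooth periodic function
$$x\mapsto\mathbb E_\epsilon\,\phi(Z,\Omega^{-p}\cos x+\epsilon)=\sum_j\phi_j(Z)e^{ijx},\qquad|\phi_j|\le1.$$
Under $F_v$, the mean of the query is $\mathbb E\phi_0+\sum_{j\ne0}\mathbb E(\phi_jE_{j,v})$. By Lemma 9, the $L_2$ norm in $v$ of the last sum is at most $\sum_{j\ne0}(1+4j^2)^{-J/8}\le5^{1-J/8}$.

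Let the oracle answer $\mathbb E\phi_0$ whenever this answer is allowed. Fix the random seed, and consider the run in which every answer has this form. Its queries and output do not depend on $v$. The actual run agrees with it except with $v$-probability $25n^{3a}5^{-J/4}\le1/4$.

Apply (A.8) to the span of this output. With probability at least $1/2$, the vector $v$ is admissible and the loss is at least $\Omega^{-2p}/4$. Averaging over the seed proves (i).

**Part (ii).** Suppose that an estimator has risk at most $\Omega^{-2p}/40$ throughout $\mathcal P(c\kappa_n)$. Given a sample $(g,\vartheta)$ from Hypothesis H, set $(Z_2,\dots,Z_{J+1})=g$ and simulate the other coordinates as needed. Put
$$Y=e^{1/2}\,\Omega^{-p}\cos(\Omega Z_1+\vartheta).$$
In the first case of the hypothesis, $\mathbb E(Y\mid Z)=F_v$ with $|v|\le6\sqrt J$, and A1 holds.

Fit the estimator on $n$ such samples, and let $f$ be $\Omega^p\widehat F$ clipped to $[-1,1]$. With probability at least $0.9$, we have $\|f-\Omega^pF_v\|^2\le1/4$ and hence $\langle f,\Omega^pF_v\rangle\ge1/8$. On a new sample, $f(Z)\cos(\Omega Z_1+\vartheta)$ then has mean at least $e^{-1/2}/8$. In the second case of the hypothesis, its mean is zero.

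A constant number of new samples therefore distinguishes the cases with both errors below $1/4$. The total time is $O(n^{a+2})\le2^{c_0J}$ for large $C_a$, which contradicts Hypothesis H. □

**Proof of Theorem 4.** Take $a=1$ and consider $F_v^\pm=\sin(\theta_v^\top Z)\pm F_v$. For admissible $v$, these models satisfy A3 and have $\kappa\ge(2^{-1/2}-\Omega^{-1})^2\ge1/3$.

Given the training covariates, a linear estimator lies in a space $\mathcal S$ of dimension at most $n$. This space depends on neither $v$ nor the sign. The parallelogram identity gives
$$\operatorname{dist}^2(F_v^+,\mathcal S)+\operatorname{dist}^2(F_v^-,\mathcal S)\ge2\operatorname{dist}^2(F_v,\mathcal S).$$
Apply (A.8), and average over $v$, the sign and the covariates. Some admissible model then has risk at least $3\Omega^{-2p}/16$. □
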